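\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gf}{\mathcal{G}}
\newcommand{\Hf}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\Es}{\E^\star}

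\title{Path-Space Robust Bayesian Portfolio Selection\\ with Side Information and Trading Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor learns the constant drifts of several assets and steers terminal wealth toward a target, while an adversary distorts the model at a relative-entropy cost with weight $1/\eps$. Au solved this game in a complete one-asset market. We let the investor also receive arbitrary side information that is independent of the return noise, so that the market is incomplete. We solve two cases: a sub-Gaussian prior with any closed convex position constraint containing zero, and any prior of finite variance without constraints. In both, the optimal terminal error $G^\star$ is admissible, is a Lambert-$W$ function of a uniquely determined pricing density, and forms an attained saddle with its worst-case measure. Admissibility is a condition on the tail of $G^\star$, and without constraints we find the sharp exponent. The moment $\E[\exp(\delta(G^\star)^2)]$ is bounded uniformly over priors and side information whenever $\delta/\eps$ is below the golden ratio. In a model with one asset and two announcements, it is infinite whenever $\delta/\eps$ is above the golden ratio.
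\end{abstract}

\section{Introduction}

Prices reveal expected returns slowly, so investors also use analyst reports, announcements, and the returns of assets they do not trade. This information moves their beliefs in ways that cannot be hedged. Many investors also face limits on short sales or on position sizes. Either feature makes the market incomplete.

Au~\cite{au} studies a Bayesian investor who minimizes the squared terminal error $G$, the difference between terminal wealth and a target. An adversary may replace the reference measure $\PP$ by $\QQ$ at the cost $\KL(\QQ\Vert\PP)/\eps$. There is one asset, no constraint, and no information other than its price. The main theorem of that paper identifies the optimal error through
\[
G^\star e^{\eps(G^\star)^2}=cZ,
\]
where $Z$ is the unique pricing density. It shows that $G^\star$ has every square-exponential moment, and hence that the game has an admissible saddle. The paper names portfolio constraints and unspanned risk as extensions that its single budget does not cover. Its December 2026 revision keeps the market complete.

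We extend the theorem in both directions. The difficulty is admissibility, which asks for $\E_\PP[e^{\delta(G^\star)^2}]<\infty$ at some $\delta>\eps$. A finite cost gives only $\delta=\eps$, and the admissible game has no saddle unless this exponent improves. In~\cite{au} the improvement is read from a formula for $Z$. In an incomplete market the density is itself the solution of an optimization problem, and its higher moments can be infinite. We estimate the optimal position directly and deduce the tail of the error from it.

\subsection*{Main results}

We allow $d$ assets and any side information that, jointly with the drift, is independent of the return noise. Theorem~\ref{thm:main} gives the Lambert form, admissibility, and the attained saddle in two cases. In the first, the prior is sub-Gaussian and positions lie in any closed convex set containing zero. In the second, positions are unconstrained and the prior is any law with finite variance. Each case contains the Gaussian model of~\cite{au}. The pricing density is selected by a dual problem, which reduces to Au's scalar equation in a complete market.

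The statement that the error has every square-exponential moment does not survive side information, even with a Gaussian prior. Without constraints we determine what replaces it. Put
\[
\phi=\frac{1+\sqrt5}{2}.
\]
For $\delta<\phi\eps$, the moment $\E_\PP[e^{\delta(G^\star)^2}]$ has a bound that depends on neither the prior, the side information, nor the horizon (Theorem~\ref{thm:golden}). The constant $\phi$ cannot be increased, even with one asset (Theorem~\ref{thm:sharp}).

The retreat from a distant target found in~\cite{au} also persists, and we obtain a rate. Under a sub-Gaussian prior and any of our constraints, the position at given beliefs is at most of order one over the gap when the gap is large (Theorem~\ref{thm:subg}).

\subsection*{Related work}

The entropy penalty is that of Hansen and Sargent~\cite{hs}. Bayesian portfolio choice in a complete market is treated by Karatzas and Zhao~\cite{kz} and De~Franco, Nicolle, and Pham~\cite{dnp}. B\"auerle and MacKay~\cite{bm} and Liang, Liu, and Ma~\cite{llm} add ambiguity about the drift or its posterior. Expert opinions as side information are studied for power utility in~\cite{fgw,gkw}.

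The convex analysis below is standard. Our dual problem has the form introduced by Cvitani\'c and Karatzas~\cite{ck}. General existence and duality results for utilities on the real line are given by Biagini and Frittelli~\cite{bf} and Biagini and \v{C}ern\'y~\cite{bc}. Our proof that the error is positive adapts the stopping argument of Delbaen and Schachermayer~\cite{ds}. The contribution here is the moment estimates, which general duality does not supply.

The usual route to such estimates transfers a reverse H\"older or Muckenhoupt condition from one martingale measure to the optimal one; see Delbaen et al.~\cite{six} and Kramkov and Weston~\cite{kw}. It is not available in our generality. If a Gaussian drift is announced at time zero, for example, no equivalent martingale measure satisfies a reverse H\"older inequality. We use an argument of that type only as a first step, for bounded drifts. Our main tool is to resample the returns over a short interval. Geiss and Ylinen~\cite{gy} developed this decoupling for backward equations, and we combine it with optimality. Fromm and Imkeller~\cite{fi} study general utilities in incomplete markets through forward--backward equations instead.

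\paragraph{Organization.}
Section~\ref{sec:model} describes the market and Section~\ref{sec:game} solves the game. Section~\ref{sec:position} bounds the position, and Section~\ref{sec:tails} finds the sharp exponent. The longer proofs are collected in the appendices.

\section{Side Information, Constraints, and Budgets}\label{sec:model}

\subsection{Market, prior, and side information}

There are $d$ risky assets with a constant invertible volatility matrix $\sigma$. Their whitened excess returns are
\[
Y_t=\rho t+W_t,\qquad 0\le t\le T,
\]
where $W$ is a $d$-dimensional Brownian motion under $\PP$ and the drift $\rho$ is a random vector. The investor observes $Y$ and a right-continuous filtration $(\Hf_t)$ of side information. We do not require $\Hf_0$ to be trivial.

\begin{assumption}\label{ass}
The noise $W$ is independent of $\sigma(\rho)\vee\Hf_T$, and $\E_\PP|\rho|^2<\infty$. The constraint set $K\subset\R^d$ is closed and convex and contains $0$.
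\end{assumption}

Noisy expert opinions, announcements of the drift, and the residual returns of untraded assets with constant drifts are all of this form.

We work on a product of Wiener space, with coordinate $Y$, and a second probability space carrying $\rho$ and $(\Hf_t)$. With $\MM$ the product measure,
\[
\frac{d\PP}{d\MM}=L=\exp\bigl(\rho\cdot Y_T-\half|\rho|^2T\bigr).
\]
The investor's information $\F_t$ is the completion of $\sigma(Y_s:s\le t)\vee\Hf_t$. This filtration is right-continuous because its two parts are independent under $\MM$. Under $\MM$, the process $Y$ is a Brownian motion both for $(\F_t)$ and for $\F^\rho_t=\F_t\vee\sigma(\rho)$. A measure given by an $\F_T$-measurable density with respect to $\PP$ is extended to $\F_T^\rho$ by the same density.

\subsection{Admissible strategies}

A strategy is a $K$-valued, $(\F_t)$-predictable process $\pi$ with $\E_\MM\int_0^T|\pi_t|^2dt<\infty$. It stands for $\sigma^\top$ times the vector of discounted dollar positions. The gap between discounted wealth and the target, and the terminal error, are
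\[
X_t=g+\int_0^t\pi_s\cdot dY_s,\qquad G=X_T.
\]
Let $\Kc$ be the set of these errors. By It\^o's isometry it is closed and convex in $L^2(\MM)$, and $G$ determines $\pi$.

We take $g>0$ throughout. At $g=0$ the investor does not trade, and a negative gap is covered by replacing $(g,\pi,K)$ with $(-g,-\pi,-K)$.

\begin{definition}[Finite cost and admissibility]
Fix $\eps>0$. An error $G\in\Kc$ has \emph{finite cost} if $\E_\PP[e^{\eps G^2}]<\infty$. It is \emph{admissible}, written $G\in\Cc_\eps$, if $\E_\PP[e^{\delta G^2}]<\infty$ for some $\delta>\eps$.
\end{definition}

In the market of~\cite{au}, this is the admissible class used there.

\subsection{Pricing measures and their budgets}

Under a measure $\Sm\sim\PP$, Girsanov's theorem gives a predictable process $\theta^\Sm$, square-integrable in time, such that $Y-\int\theta^\Sm dt$ is an $(\F_t)$-Brownian motion. Put
\[
s_K(\theta)=\sup_{p\in K}(-p\cdot\theta)\ge0,\qquad
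a(\Sm)=\E_\Sm\int_0^Ts_K(\theta^\Sm_t)\,dt.
\]
The set $\Dc$ of \emph{pricing measures} consists of the probabilities $\Sm\sim\PP$ with $\F_T$-measurable density for which $\KL(\Sm\Vert\PP)$, $\E_\Sm|\rho|^2$, and $a(\Sm)$ are finite. If $K$ is a cone, then $a=0$ on $\Dc$. If $K=\R^d$, then $Y$ is a Brownian motion under every pricing measure.

\begin{proposition}[Budgets]\label{prop:budget}
Under Assumption~\ref{ass}, let $G$ have finite cost. If $\Sm\sim\PP$ has finite entropy and $\E_\Sm|\rho|^2<\infty$, then $\E_\Sm[\sup_tX_t^2]<\infty$. For $\Sm\in\Dc$,
\begin{equation}\label{eq:budget}
\E_\Sm[G]\ge g-a(\Sm),
\end{equation}
with equality when $K=\R^d$.
\end{proposition}

\section{Solving the Game in an Incomplete Market}\label{sec:game}

\subsection{The adversary and the relaxed game}

Let $\Ac$ be the set of probabilities on $\F_T$ with finite entropy relative to $\PP$. The objective and the value are
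\[
J_\eps(G,\QQ)=\E_\QQ[G^2]-\frac1\eps\KL(\QQ\Vert\PP),\qquad
V^\eps=\inf_{G\in\Cc_\eps}\sup_{\QQ\in\Ac}J_\eps(G,\QQ).
\]
We use the Gibbs formula~\cite{de}: for $F\ge0$, the supremum of $\E_\QQ[F]-\KL(\QQ\Vert\PP)$ over finite-entropy measures equals $\log\E_\PP[e^F]$. If $\E_\PP[Fe^F]<\infty$, the unique maximizer has density proportional to $e^F$. We call the resulting upper bound on $\E_\QQ[F]$, and its conditional version, the entropy inequality.

The investor therefore minimizes $\E_\PP[e^{\eps G^2}]$. We first do so over all of $\Kc$.

\begin{proposition}[Relaxed game]\label{prop:relaxed}
Under Assumption~\ref{ass}, $\E_\PP[e^{\eps G^2}]$ has a unique minimizer $G^\star$ in $\Kc$. It is strictly positive, and $\E_\PP[(G^\star)^2e^{\eps(G^\star)^2}]<\infty$. Every $G$ of finite cost satisfies
\begin{equation}\label{eq:foc}
\E_\PP\bigl[G^\star e^{\eps(G^\star)^2}(G-G^\star)\bigr]\ge0 .
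\end{equation}
\end{proposition}

Write $\pi^\star$ and $X^\star$ for the corresponding strategy and gap, and define
\begin{equation}\label{eq:measures}
\frac{d\QQ^\star}{d\PP}=\frac{e^{\eps(G^\star)^2}}{U^\eps},\qquad
Z^\star=\frac{d\MM^\star}{d\PP}=\frac{G^\star e^{\eps(G^\star)^2}}{c^\star},
\end{equation}
where $U^\eps$ and $c^\star$ are the normalizing constants. Let $\theta^\star$ be the drift of $Y$ under $\MM^\star$.

For $0<s\le1$, the error $(1-s)G^\star+sg$ is admissible, and its cost tends to $U^\eps$ as $s\downarrow0$. Hence $V^\eps=\eps^{-1}\log U^\eps$, and the infimum over $\Cc_\eps$ is attained if and only if $G^\star$ is admissible.

\begin{lemma}[Pointwise optimality]\label{lem:pointwise}
If $G^\star$ is admissible, then $dt\otimes d\PP$-a.e.,
\begin{equation}\label{eq:pointwise}
(p-\pi^\star_t)\cdot\theta^\star_t\ge0\quad\text{for all }p\in K.
\end{equation}
Thus $\pi^\star\cdot\theta^\star=-s_K(\theta^\star)\le0$, and $\theta^\star=0$ when $K=\R^d$.
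\end{lemma}

\begin{proof}
Fix $p\in K$ and let $\Gamma=\{(p-\pi^\star)\cdot\theta^\star<0\}$. Let $\tau$ be a stopping time up to which $\int1_\Gamma(p-\pi^\star)\cdot dY$ and $\int(|\pi^\star|^2+|\theta^\star|^2)dt$ are bounded. Holding $p$ instead of $\pi^\star$ on $\Gamma$ until $\tau$ changes $G^\star$ by a bounded amount. The new error has finite cost because $G^\star$ is admissible. By~\eqref{eq:foc},
\[
\E_{\MM^\star}\int_0^\tau1_\Gamma(p-\pi^\star)\cdot\theta^\star\,dt\ge0.
\]
Such stopping times exhaust $[0,T]$, so $\Gamma$ is null. Now let $p$ range over a countable dense subset of $K$.
\end{proof}

\subsection{The exact terminal error}

Let $I_\eps$ be the inverse of $x\mapsto xe^{\eps x^2}$. For $y>0$ it equals $\sqrt{W_0(2\eps y^2)/(2\eps)}$, with $W_0$ the principal Lambert function. For $c>0$ and $\Sm\in\Dc$ with density $Z$, put
\[
\Phi(c,\Sm)=\E_\PP\bigl[e^{\eps I_\eps(cZ)^2}-2\eps cZI_\eps(cZ)\bigr]+2\eps c\,\bigl(g-a(\Sm)\bigr).
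\]
This is finite because $\Sm$ has finite entropy.

\begin{theorem}[Exact solution and attained saddle]\label{thm:main}
Under Assumption~\ref{ass}, let $g>0$ and $\eps>0$, and suppose that at least one of the following holds:
\begin{itemize}
\item[\textup{(S)}] $\E_\PP[e^{\alpha T|\rho|^2}]<\infty$ for some $\alpha\in(0,1]$;
\item[\textup{(U)}] $K=\R^d$.
\end{itemize}
Then $G^\star$ is admissible and is the unique optimal error in $\Cc_\eps$. The pair $(c^\star,\MM^\star)$ is the unique maximizer of $\Phi$ on $(0,\infty)\times\Dc$, and
\begin{equation}\label{eq:solution}
G^\star=I_\eps(c^\star Z^\star),\qquad
\E_\PP[Z^\star G^\star]=g-a(\MM^\star),\qquad
V^\eps=\frac1\eps\log\Phi(c^\star,\MM^\star).
\end{equation}
For all $G\in\Cc_\eps$ and $\QQ\in\Ac$,
\begin{equation}\label{eq:saddle}
J_\eps(G^\star,\QQ)\le J_\eps(G^\star,\QQ^\star)\le J_\eps(G,\QQ^\star)-\E_{\QQ^\star}[(G-G^\star)^2].
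\end{equation}
Under \textup{(U)}, the second inequality is an equality.
\end{theorem}

\begin{proof}
Admissibility is Theorem~\ref{thm:subg} under (S) and Theorem~\ref{thm:golden} under (U). Their proofs do not use the present theorem. It follows that $Z^\star\in L^p(\PP)$ for some $p>1$, so $\MM^\star$ has finite entropy.

Next, $\E_{\MM^\star}|\rho|^2<\infty$. Under (S) this is H\"older's inequality. Under (U), $Y$ is an $\MM^\star$-Brownian motion by Lemma~\ref{lem:pointwise}, and
\[
\frac T2\Bigl|\rho-\frac{Y_T}T\Bigr|^2=\frac{|Y_T|^2}{2T}+\log Z^\star+\log\frac1{Z^\star L}.
\]
Each term on the right has an $\MM^\star$-integrable positive part, the last because $\E_{\MM^\star}[1/(Z^\star L)]=1$.

By Lemma~\ref{lem:pointwise}, $X^\star+\int s_K(\theta^\star)dt$ is an $\MM^\star$-local martingale. By Proposition~\ref{prop:budget}, $\sup_t|X_t^\star|$ is $\MM^\star$-integrable. Localization gives $a(\MM^\star)=g-\E_{\MM^\star}[G^\star]<\infty$. Hence $\MM^\star\in\Dc$. The Lambert form is~\eqref{eq:measures}, and so $\Phi(c^\star,\MM^\star)=U^\eps$.

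For any $(c,\Sm)$, convexity and~\eqref{eq:budget} give
\[
U^\eps\ge\E_\PP\bigl[e^{\eps I_\eps(cZ)^2}+2\eps cZ(G^\star-I_\eps(cZ))\bigr]\ge\Phi(c,\Sm).
\]
Equality forces $G^\star=I_\eps(cZ)$, that is, $cZ=c^\star Z^\star$. This proves uniqueness of the maximizer and~\eqref{eq:solution}.

The first inequality in~\eqref{eq:saddle} is the Gibbs formula. For the second, expand
\[
\E_{\QQ^\star}[G^2-(G^\star)^2]=\E_{\QQ^\star}[(G-G^\star)^2]+\frac{2c^\star}{U^\eps}\E_{\MM^\star}[G-G^\star].
\]
The last term is nonnegative by~\eqref{eq:foc}, and it vanishes under (U) by Proposition~\ref{prop:budget}.
\end{proof}

Without side information or constraints, $\Dc$ has one element. Then~\eqref{eq:solution} is the solution of~\cite[Theorem~3.2]{au}, which is Theorem~3.1 of the December revision. The last paragraph of the proof also shows that~\eqref{eq:saddle} holds among finite-cost errors under Assumption~\ref{ass} alone.

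\section{Bounds on the Optimal Position}\label{sec:position}

From here on we write $G,X,\pi,\theta,c$ for $G^\star,X^\star,\pi^\star,\theta^\star,c^\star$, and $\Es_t=\E_{\MM^\star}[\,\cdot\mid\F_t]$. The absolute risk aversion of the loss at the optimal error is
\[
A=\frac1G+2\eps G\ge2\sqrt{2\eps}.
\]
In the complete Gaussian market, the feedback formula of~\cite{au} can be written $\pi_t=-\Es_t[\rho/A]$. Its derivation differentiates the explicit pricing density. Two consequences of that formula remain valid in our market.

\begin{proposition}[Position inequalities]\label{prop:position}
Under Assumption~\ref{ass}, suppose that $\rho$ is bounded. For almost every $t$, almost surely,
\begin{equation}\label{eq:pos1}
|\pi_t|^2\le\Es_t[1/A]\;\Es_t[|\rho|^2/A].
\end{equation}
If $K=\R^d$, then also
\begin{equation}\label{eq:pos2}
\bigl|(1+2\eps X_t^2)\pi_t+\Es_t[G\rho]\bigr|^2\le4\eps^2\,\Es_t[(G^2-X_t^2)^2/A]\;\Es_t[|\rho|^2/A].
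\end{equation}
\end{proposition}

The proof replaces the returns over a short interval by an independent copy and leaves the side information unchanged. The positions chosen on the altered path still lie in $K$, so they can be tested against the optimal ones. The bound on $\rho$ does not appear in either inequality, which lets us remove it later.

\begin{theorem}[Retreat and admissibility under constraints]\label{thm:subg}
Under Assumption~\ref{ass} and \textup{(S)}, put $\Theta=\E_\PP[e^{\alpha T|\rho|^2}]$ and $\zeta_t=\log\E_\PP[e^{\alpha T|\rho|^2}\mid\F_t]$. Then $dt\otimes d\PP$-a.e.,
\begin{equation}\label{eq:retreat}
|\pi_t|^2\le\frac{\Es_t|\rho|^2}{8\eps},\qquad\text{and}\qquad
|\pi_t|\le\frac{2\sqrt{\zeta_t/T}}{\alpha\eps X_t}\quad\text{when }\ \eps X_t^2>\frac{\zeta_t}{\alpha}.
\end{equation}
For $\delta=(1+\alpha^6/500)\eps$, the moment $\E_\PP[e^{\delta G^2}]$ is bounded by a constant that depends only on $\alpha$, $\Theta$, and $\eps g^2$.
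\end{theorem}

The quantity $\zeta_t$ is determined by the current posterior. None of the constants depends on the constraint set or on the side information.

\section{Tails of the Error and the Golden Ratio}\label{sec:tails}

The margin $\alpha^6/500$ vanishes as the prior spreads out. Without constraints, one margin works for every prior.

\begin{theorem}[A uniform moment bound]\label{thm:golden}
Under Assumption~\ref{ass}, let $K=\R^d$. For every $\delta<\phi\eps$,
\[
\E_\PP[e^{\delta G^2}]\le C(d,\ \eps g^2,\ \delta/\eps)<\infty.
\]
In particular, $Z^\star\in L^p(\PP)$ for $1\le p<\phi$.
\end{theorem}

Here is a heuristic reason for the constant, with $\eps=T=1$. The marginal cost $cZ^\star L$ reacts to news but has no covariation with returns. News that lowers it to $e^{-r}$ has weight about $e^{-r}$, and a return path of energy $q$ has weight about $e^{-q}$. The position inequalities show that together they can raise $G^2$ to about $q+2\sqrt{rq}$ at most. The maximum of $(q+2\sqrt{rq})/(r+q)$ is $\phi$, which leaves the exponent $1+1/\phi=\phi$. Appendix~\ref{app:golden} gives the proof.

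\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d=1$, $K=\R$, $g>0$, and $\eps>0$.
\begin{itemize}
\item[\textup{(i)}] An integer $n\ge1$ is drawn with probability $2^{-n}$ and announced at time $0$. Given $n$, the scaled drift $\rho\sqrt T$ equals $-n$ or $\phi^2n$ with equal probabilities, and it is announced at time $T/2$. Then $\E_\PP[e^{\delta G^2}]=\infty$ for every $\delta>\phi\eps$.
\item[\textup{(ii)}] If $\rho\sim\mathcal N(0,P_0)$ is announced at time $0$, then $\E_\PP[e^{p\eps G^2}]=\infty$ for every $p>2$ with $p(p-2)P_0T>1$.
\end{itemize}
\end{theorem}

In (i), the large errors occur when prices move against the investor's first bet, the announcement reverses the bet, and prices then move back. Part (ii) shows that even a Gaussian prior does not preserve all square-exponential moments.

\section{Conclusion}

The Lambert form and the admissible saddle hold with arbitrary side information that is independent of the return noise. We have proved them for convex constraints under sub-Gaussian priors, and for all priors of finite variance without constraints. In the latter case, the golden ratio is the supremum of the exponents $\delta/\eps$ that work in every model.

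The pricing density is characterized by a dual problem, and we do not claim a closed form for it. Two questions remain open. One is the endpoint $\delta=\phi\eps$. The other is admissibility when constraints are combined with a prior that is not sub-Gaussian, where we obtain only the saddle among finite-cost errors.

\appendix

\section{Budgets and the relaxed game}

Replacing $(Y_t,\rho,X_t,\pi_t,K)$ by $(Y_{tT}/\sqrt T,\sqrt T\rho,\sqrt\eps X_{tT},\sqrt{\eps T}\pi_{tT},\sqrt{\eps T}K)$, we assume
\[
\eps=T=1
\]
in all appendices. We write $\E_t=\E_\MM[\,\cdot\mid\F_t]$ and $\E^\QQ_t=\E_{\QQ^\star}[\,\cdot\mid\F_t]$. Martingales are taken right-continuous.

\subsection{Budgets}

In this subsection, $G\in\Kc$ is arbitrary and $X$ is its gap process. For a stopping time $\tau\le1$, we have $X_\tau=\E_\MM[G\mid\F^\rho_\tau]$. Given $\F^\rho_\tau$, the density of $\PP$ relative to $\MM$ is $\exp(\rho\cdot(Y_1-Y_\tau)-\half|\rho|^2(1-\tau))$. The Jensen and Cauchy--Schwarz inequalities therefore give
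\begin{gather}
X_\tau^2\le\E_\MM[G^2\mid\F^\rho_\tau]\le\log\E_\PP[e^{G^2}\mid\F^\rho_\tau]+\half|\rho|^2,\label{eq:A1}\\
X_\tau^2\le e^{|\rho|^2}\,\E_\PP[G^2\mid\F^\rho_\tau].\label{eq:A2}
\end{gather}
Since $\PP$ and $\MM$ agree on $\F_0^\rho$, it follows that
\begin{equation}\label{eq:A3}
\E_\MM[G^2]\le\log\E_\PP[e^{G^2}]+\half\E_\PP|\rho|^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Let $\Psi=\sup_t\E_\PP[e^{G^2}\mid\F^\rho_t]$. Doob's maximal inequality gives $\E_\PP[\Psi^{1/2}]<\infty$, so $\E_\Sm[\log\Psi]<\infty$ by the entropy inequality. The first claim now follows from~\eqref{eq:A1}. For $\Sm\in\Dc$, the process $X+\int s_K(\theta^\Sm)dt$ is a local submartingale with integrable supremum, which gives~\eqref{eq:budget}. It is a martingale if $K=\R^d$.
\end{proof}

\subsection{The minimizer}

\begin{proof}[Proof of Proposition~\ref{prop:relaxed}]
The cost is finite at the constant $g$ and strictly convex. On $\Kc\subset L^2(\MM)$, it is lower semicontinuous by Fatou's lemma and coercive by~\eqref{eq:A3}. It therefore has a unique minimizer $G$.

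Let $\widetilde G$ have finite cost. The quotients $(e^{(G+s(\widetilde G-G))^2}-e^{G^2})/s$, $0<s\le1$, are integrable and have nonnegative mean. They decrease to $2Ge^{G^2}(\widetilde G-G)$ as $s\downarrow0$. Hence the limit is integrable and~\eqref{eq:foc} holds. Taking $\widetilde G=g$ shows that $G^2e^{G^2}$ is integrable.

For a stopping time $\tau\le1$, the investor may stop trading at $\tau$ on any $\F_\tau$-set on which $X_\tau$ is bounded. Optimality and~\eqref{eq:foc} give
\begin{equation}\label{eq:stop}
\E_\PP[e^{G^2}\mid\F_\tau]\le e^{X_\tau^2},\qquad
\E_\PP[G(G-X_\tau)e^{G^2}\mid\F_\tau]\le0.
\end{equation}
By the first inequality, $G=0$ whenever $X$ hits zero. Thus $G\ge0$, $X\ge0$, and the events $O_n=\{\min_tX_t\le1/n\}$ decrease to $\{G=0\}$.

For $x\ge0$ and $n\ge1$, we have $x(x-1/n)e^{x^2}\ge\half x^2-Cn^{-2}1_{\{x>0\}}$ with an absolute constant $C$. For $n>1/g$, apply~\eqref{eq:A2} and~\eqref{eq:stop} at the hitting time of $1/n$, capped at $1$. This gives
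\[
\E_\PP[e^{-|\rho|^2};O_n]\le n^2\,\E_\PP[G^2;O_n]\le2C\,\PP(O_n\cap\{G>0\})\longrightarrow0.
\]
Hence $\PP(G=0)=0$.
\end{proof}

Put $v_\tau=\log\E_\PP[e^{G^2}\mid\F_\tau]>0$. The conditional entropy of $\QQ^\star$ given $\F_\tau$ is $\E_\tau^\QQ[G^2]-v_\tau\ge0$. Combining this with~\eqref{eq:stop}, \eqref{eq:A1}, and Jensen's inequality gives
\begin{equation}\label{eq:chain}
v_\tau\le\E^\QQ_\tau[G^2]\le X_\tau\E_\tau^\QQ[G]\le X_\tau^2\le v_\tau+\half\E_\PP[|\rho|^2\mid\F_\tau].
\end{equation}
In particular, $c=\E_\PP[e^{v_0}\E_0^\QQ[G]]\le ge^{g^2}$. We also fix the notation
\[
\psi(x)=x^2+\log x,\qquad D=Le^{\psi(G)}=c\,\frac{d\MM^\star}{d\MM},\qquad N_t=\E_t[D].
\]
Then $A=\psi'(G)$ and $\E_t[DF]=N_t\Es_t[F]$.

\subsection{Reduction to bounded drifts}

\begin{lemma}\label{lem:bounded}
If $\rho$ is bounded, then $G$ is admissible.
\end{lemma}

\begin{proof}
This is the John--Nirenberg argument; see~\cite{kaz}. Let $|\rho|^2\le2\kappa$. By~\eqref{eq:chain},
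\[
\E_\tau^\QQ[G^2-X_\tau^2]\le0,\qquad \E_\tau^\QQ[e^{X_\tau^2-G^2}]=e^{X_\tau^2-v_\tau}\le e^\kappa.
\]
Hence $\E_\tau^\QQ|G^2-X_\tau^2|\le2e^\kappa$, and $\E_\tau^\QQ|X_{\tau'}^2-X_\tau^2|\le4e^\kappa$ for $\tau\le\tau'$. Apply this to the successive hitting times of the levels $g^2+8ke^\kappa$ by the continuous process $X^2$. We obtain $\QQ^\star(G^2\ge g^2+8ke^\kappa)\le2^{-k}$. So $G^2$ has an exponential moment under $\QQ^\star$, which is admissibility.
\end{proof}

Let $B_n=\{|\rho|\le n\}$, with $n$ large enough that $\PP(B_n)\ge\half$. Conditioning $\PP$ and $\MM$ on $B_n$ gives a model with bounded drift that satisfies Assumption~\ref{ass}. Let $\pi^n,X^n,G_n$ be its optimizer. We choose $\pi^n$ to be $K$-valued and predictable for the uncompleted filtration, and set $X^n=0$ and $G_n=0$ off $B_n$.

\begin{lemma}\label{lem:trunc}
As $n\to\infty$, $G_n\to G$ and $X^n_t\to X_t$ in probability, and $\pi^n\to\pi$ in $dt\otimes d\MM$-measure.
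\end{lemma}

\begin{proof}
Put $U=\E_\PP[e^{G^2}]$ and $U_n=\E_\PP[e^{G_n^2};B_n]$. For $n\ge k$, both $\pi^n$ and $\pi$ are strategies in model $k$. Therefore $U_k\le U_n\le U$. Since $(e^{x^2})''\ge2$, condition~\eqref{eq:foc} in model $k$ gives
\[
\E_\PP[(G_n-G_k)^2;B_k]\le U_n-U_k .
\]
So $(G_n)$ is Cauchy in probability. On each $B_k$ it is bounded in $L^4(\MM)$, because $U_n\le U$ and $1_{B_k}/L\in L^2(\PP)$. Hence it converges in $L^2(\MM)$ on each $B_k$.

By It\^o's isometry, $\pi^n$ converges in $L^2(dt\otimes d\MM)$ on each $B_k$, and thus in measure, to a predictable $K$-valued process. By~\eqref{eq:A3} in model $n$ and Fatou's lemma, this limit is a strategy. Its error is $\lim G_n$, and its cost is at most $\lim U_n\le U$. By uniqueness it equals $\pi$.
\end{proof}

\section{Position bounds}

\subsection{Resampling the returns}

\begin{proof}[Proof of Proposition~\ref{prop:position}]
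By Lemma~\ref{lem:bounded}, $G$ is admissible, so~\eqref{eq:pointwise} holds. Since $\rho$ is bounded, $L$ and $1/L$ have all moments under $\MM$ and $\PP$. Hence $e^{G^2}\in L^p(\MM)$ for some $p>1$, and $\sup_tX_t$ has all moments under $\MM$.

Call a family of random variables \emph{tame} if it is bounded in $L^p(\MM)$ for some $p>1$. A tame family remains tame when multiplied by a family that is bounded in every $L^p(\MM)$, $p<\infty$.

\emph{Step 1: the swap.}
Adjoin an independent Brownian motion $\widetilde Y$, and put $\Gf_s=\F_s\vee\sigma(\widetilde Y_q:q\le s)$. Extend $\MM^\star$ by the density $D/c$. Then $(Y-\int\theta\,ds,\widetilde Y)$ is a $(\Gf_s)$-Brownian motion under $\MM^\star$.

Fix a Lebesgue point $t<1$ of $s\mapsto\pi_s\in L^2(\MM)$, and let $u=t+h\le1$ with $h>0$. A prime denotes composition with the map that exchanges the increments of $Y$ and $\widetilde Y$ on $[t,u]$. This map is an involution that preserves $\MM$ and each $\Gf_s$. It fixes $\rho$ and every $\F_t$-measurable variable. The process $\pi'$ is $K$-valued and $(\Gf_s)$-predictable, and $X'=g+\int\pi'\cdot dY'$. Put
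\[
\gamma=\frac{Y_1-Y_1'}{\sqrt{2h}},\qquad V=\frac{G-G'}{\sqrt{2h}},\qquad \Delta=\frac{X_u-X_u'}{\sqrt{2h}}.
\]
The vector $\gamma$ is standard normal under $\MM$ and $\Gf_u$-measurable. By the choice of $t$, $\Delta-\pi_t\cdot\gamma\to0$ in $L^2(\MM)$ as $h\downarrow0$.

For every variable $F$ on the original space, $F'\to F$ in probability, by approximation with variables that are continuous in the path $Y$. Moreover, if $F_h$ is tame and $F_h\to F$ in probability, then
\begin{equation}\label{eq:avg}
\E_t[F_h\gamma\gamma^\top]\longrightarrow\E_t[F]\,\mathrm{Id}\quad\text{in }L^1(\MM).
\end{equation}
To see this, let $\bar F_h$ be the conditional expectation of $F$ given the second coordinate of the product space and the increments of $Y$ outside $[t,u]$. Both $F_h$ and $\bar F_h$ tend to $F$ in some $L^p$ with $p>1$, and $\gamma$ is independent of $(\bar F_h,\F_t)$.

Define, with the continuous extensions when a denominator vanishes,
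\[
\Lambda=\frac{D-D'}{\log D-\log D'},\qquad \bar A=\frac{\psi(G)-\psi(G')}{G-G'}\ge2\sqrt2 .
\]
Then $\Lambda\to D$ and $\bar A\to A$ in probability, and
\begin{equation}\label{eq:diff}
\frac{D-D'}{\sqrt{2h}}=\Lambda\,(\bar AV+\rho\cdot\gamma).
\end{equation}
The logarithmic mean $\Lambda$ is increasing and homogeneous in $(D,D')$. It satisfies $\Lambda\le\max(D,D')\le\Lambda(1+|\log D-\log D'|)$. Consequently
\begin{gather*}
\Lambda\bar A\le(L+L')\max_{x\in\{G,G'\}}(1+2x^2)e^{x^2},\\
\frac{(D+D')^2}{\Lambda\bar A}\le2(D+D')\bigl(1+|\rho\cdot(Y_1-Y_1')|+|G-G'|\bigr).
\end{gather*}
So $\Lambda$, $\Lambda\bar A$, and $(D+D')^2/(\Lambda\bar A)$ are tame.

\emph{Step 2: an energy bound.}
On $[u,1]$, the process $X'-X$ has $\MM^\star$-drift $(\pi'-\pi)\cdot\theta\ge0$ and an $\MM^\star$-integrable supremum. It is therefore a submartingale. This gives the first inequality below, and the swap gives the second:
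\begin{equation}\label{eq:compare}
\E_\MM[DV\mid\Gf_u]\le N_u\Delta,\qquad \E_\MM[D'V\mid\Gf_u]\ge N_u'\Delta .
\end{equation}
On $[t,u]$, $X$ is an $\MM^\star$-supermartingale, while $X'$ is driven by $\widetilde Y$ and is an $\MM^\star$-martingale. Hence $\E_t[DV]\le\E_t[N_u\Delta]\le0$. The swap gives $\E_t[D'V]=-\E_t[DV]$, so $\E_t[(D-D')V]\le0$.

By~\eqref{eq:diff}, this says $\E_t[\Lambda\bar AV^2]\le-\E_t[\Lambda V\rho\cdot\gamma]$. Cauchy--Schwarz and~\eqref{eq:avg} yield
\begin{equation}\label{eq:energy}
\E_t[\Lambda\bar AV^2]\le\E_t[\Lambda(\rho\cdot\gamma)^2/\bar A]\longrightarrow N_t\,\Es_t[|\rho|^2/A].
\end{equation}

\emph{Step 3: proof of~\eqref{eq:pos1}.}
Fix a unit vector $e$. We take limits along a sequence $h\downarrow0$ on which the finitely many $L^1$ limits in use hold almost surely. Put $\chi_h=\min(1,N_u,N_u')$, which tends in probability to $\chi=\min(1,N_t)>0$. Define
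\[
\widetilde D=\chi_h\Bigl(\frac{D'}{N_u'}1_{\{e\cdot\gamma>0\}}+\frac D{N_u}1_{\{e\cdot\gamma\le0\}}\Bigr).
\]
Then $0\le\widetilde D\le D+D'$, and $\widetilde D\to\chi D/N_t$ in probability. By~\eqref{eq:compare},
\begin{equation}\label{eq:extract}
\chi\,e\cdot\pi_t=\lim\E_t[\chi_h\Delta\,e\cdot\gamma]\le\liminf\E_t[\widetilde DV\,e\cdot\gamma].
\end{equation}
The square of the last expectation is at most $\E_t[\Lambda\bar AV^2]\,\E_t[\widetilde D^2(e\cdot\gamma)^2/(\Lambda\bar A)]$. The second factor tends to $\chi^2\Es_t[1/A]/N_t$ by~\eqref{eq:avg}. Use~\eqref{eq:energy} for the first factor, and let $e$ range over a countable dense set. This proves~\eqref{eq:pos1}. In particular, $\pi$ is bounded.

\emph{Step 4: proof of~\eqref{eq:pos2}.}
Let $K=\R^d$, so that $\theta=0$ and both $X$ and $X'$ are $\MM^\star$-martingales. With $\bar G=(G+G')/2$, It\^o's isometry gives
\[
\frac{\E_t[D\bar G\gamma]}{\sqrt{2h}}=\frac1{4h}\E_t\Bigl[D\int_t^u(\pi_s-\pi_s')\,ds\Bigr].
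\]
The right side tends to zero in $L^1$, because $\pi$ is bounded and $t$ is a Lebesgue point. The swap gives $\E_t[D'\bar G\gamma]=-\E_t[D\bar G\gamma]$. Multiplying~\eqref{eq:diff} by $\bar G\,e\cdot\gamma$ and using~\eqref{eq:avg}, we obtain
\[
\E_t[\Lambda\bar A\bar GV\,e\cdot\gamma]\longrightarrow-N_t\,\Es_t[G\,e\cdot\rho].
\]
Put $b=1+2X_t^2$ and $H=bN_t\widetilde D/\chi-\Lambda\bar A\bar G$. Together with~\eqref{eq:extract}, the last limit gives
\[
N_t\,e\cdot\bigl(b\pi_t+\Es_t[G\rho]\bigr)\le\liminf\E_t[HV\,e\cdot\gamma].
\]
When $H^2/(\Lambda\bar A)$ is expanded, each of its three terms is an $\F_t$-measurable factor times a tame family. By~\eqref{eq:avg},
\[
\E_t[H^2(e\cdot\gamma)^2/(\Lambda\bar A)]\longrightarrow N_t\,\Es_t[(b-AG)^2/A].
\]
Since $b-AG=2(X_t^2-G^2)$, Cauchy--Schwarz and~\eqref{eq:energy} prove~\eqref{eq:pos2}.
\end{proof}

\subsection{Sub-Gaussian priors}

\begin{proof}[Proof of Theorem~\ref{thm:subg}]
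Assume first that $\rho$ is bounded. The first bound in~\eqref{eq:retreat} follows from~\eqref{eq:pos1} and $A^2\ge8$.

By Jensen's inequality, $\E_\PP[|\rho|^2\mid\F_t]\le\zeta_t/\alpha$. By~\eqref{eq:chain}, the conditional entropy of $\QQ^\star$ is then at most $\zeta_t/(2\alpha)$. The entropy inequality and $\alpha\le1$ give $\E_t^\QQ|\rho|^2\le3\zeta_t/(2\alpha^2)$. In~\eqref{eq:pos1}, use
\[
\frac1A\le\frac1{2G},\qquad \Es_t[F/G]=\frac{\E_t^\QQ[F]}{\E_t^\QQ[G]},\qquad \E_t^\QQ[G]\ge\frac{v_t}{X_t}.
\]
This gives the first inequality below, and~\eqref{eq:chain} gives the second:
\begin{equation}\label{eq:sg}
|\pi_t|\le\frac{X_t\sqrt{\zeta_t}}{\alpha v_t},\qquad X_t^2\le v_t+\frac{\zeta_t}{2\alpha}.
\end{equation}
If $X_t^2>\zeta_t/\alpha$, then $v_t\ge X_t^2/2$, which proves the second bound in~\eqref{eq:retreat}.

For the moment bound, put $z_t=\E_\PP[Ge^{G^2}\mid\F_t]\le X_te^{v_t}$. The process $e^{\zeta_t}/z_t$ is a positive $\MM^\star$-martingale with mean $\Theta/c$. For $r\ge1$, let $\tau$ be the first time it exceeds $e^r$, with $\inf\emptyset=\infty$. Then $c\,\MM^\star(\tau\le1)\le\Theta e^{-r}$, and $\zeta_t\le r+v_t+X_t$ before $\tau$.

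Put $x_r=\max(g,2\sqrt r/\alpha)$. If $t<\tau$ and $X_t\ge x_r$, then $r+X_t\le\alpha X_t^2$. Hence $\zeta_t\le v_t+\alpha X_t^2\le2X_t^2$. Now~\eqref{eq:sg} gives first $v_t\ge\alpha X_t^2/3$, and then $|\pi_t|\le C_1:=5/\alpha^2$.

The drift of $X$ under $\MM^\star$ is nonpositive. For $s>0$, the It\^o--Tanaka formula therefore shows that $e^{-s^2C_1^2t/2}\cosh(s(X_t-x_r)^+)$, stopped at $\tau$, is an $\MM^\star$-supermartingale starting at $1$. Taking $s=\sqrt r/C_1^2$ gives $\MM^\star(G>x_r+\sqrt r,\ \tau>1)\le2e^{-\alpha^4r/50}$. With $y=3\sqrt r/\alpha$, we obtain
\[
c\,\MM^\star(G>g+y)\le\bigl(\Theta+2ge^{g^2}\bigr)e^{-\alpha^6y^2/450},\qquad y\ge3/\alpha.
\]
This bounds $\E_\PP[Ge^{\delta G^2}]=c\,\E_{\MM^\star}[e^{\alpha^6G^2/500}]$, and hence $\E_\PP[e^{\delta G^2}]$, in terms of $\alpha,\Theta,g$.

For unbounded $\rho$, apply these results to the models of Lemma~\ref{lem:trunc}, in which the exponential moment of the prior is at most $2\Theta$. Fatou's lemma transfers the moment bound. By H\"older's inequality, the variables $(1+|\rho|^2)G_ne^{G_n^2}$ are uniformly integrable under $\PP$. So the truncated versions of $\Es_t|\rho|^2$ converge in probability to $\Es_t|\rho|^2$, as those of $\zeta_t$ do to $\zeta_t$. Thus~\eqref{eq:retreat} passes to the limit.
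\end{proof}

\section{The golden-ratio threshold}\label{app:golden}

Here $K=\R^d$. Put $\Sigma_t^2=1+X_t^2+|Y_t|^2+(\log N_t)^-$.

\subsection{A position bound that does not involve the prior}

\begin{lemma}\label{lem:sharp}
Suppose that $\rho$ is bounded, and let $\beta\in(0,1)$. There are constants $C=C(d)$ and $C_\beta=C(d,\beta)$ such that, $dt\otimes d\PP$-a.e., $|\pi_t|\le C\Sigma_t$, and on $\{X_t\ge\beta\Sigma_t\}$,
\[
|\pi_t|\le C_\beta,\qquad |2X_t\pi_t+Y_t|^2\le2X_t^2+|Y_t|^2-2\log N_t+C_\beta\Sigma_t^{15/8}.
\]
\end{lemma}

\begin{proof}
Under $\MM^\star$, $Y$ is a Brownian motion and $X$ is a martingale with bounded integrand. Write $\|F\|_k=(\Es_t|F|^k)^{1/k}$ and $\Sigma=\Sigma_t$. In Steps 1 and 2, constants depend only on $d$ and $k$.

\emph{Step 1: moments.}
By the definition of $D$,
\begin{equation}\label{eq:identity}
|\rho-Y_1|^2=2\psi(G)+|Y_1|^2-2\log D .
\end{equation}
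We have $\Es_t[N_t/D]=1$, and $(N_t/N_s)_{s\ge t}$ is an $\MM^\star$-martingale. Therefore $\Es_t[\log D]\ge\log N_t$. Also, each of $\log(N_t/D)$ and $\sup_{s\ge t}\log(N_t/N_s)$ exceeds $x$ with conditional probability at most $e^{-x}$. Since $\psi(G)\le G^2+G$,
\begin{equation}\label{eq:rho}
\Es_t|\rho-Y_1|^2\le2\Es_t[G^2]+2X_t+|Y_t|^2+d-2\log N_t .
\end{equation}
By~\eqref{eq:pos1}, $|\pi_s|^2\le\Es_s|\rho|^2/8$. Hence
\[
\Es_t[G^2]\le X_t^2+\tfrac18\Es_t|\rho|^2\le X_t^2+\tfrac14\Es_t|\rho-Y_1|^2+\tfrac14(|Y_t|^2+d).
\]
Substituting this in~\eqref{eq:rho} gives $\Es_t|\rho|^2\le C\Sigma^2$, and so $|\pi_t|\le C\Sigma$.

For $k\ge2$ and $s\ge t$, the Burkholder--Davis--Gundy inequality and the tail bound for $N$ now give
\[
\|X_s\|_k^2\le2X_t^2+C\int_t^s\|\Sigma_q\|_k^2\,dq\le C\Sigma^2+C\int_t^s\|X_q\|_k^2\,dq .
\]
Gronwall's lemma, followed by~\eqref{eq:identity}, yields
\begin{equation}\label{eq:moments}
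\|G\|_k+\|\rho\|_k\le C\Sigma .
\end{equation}

\emph{Step 2: the lower tail of $G$.}
We claim that
\begin{equation}\label{eq:lower}
\|(X_t^2-G^2)^+\|_k\le C\Sigma .
\end{equation}
Put $B=Y_1-Y_t$ and $\ell=\exp(\rho\cdot Y_t-\half|\rho|^2)$, and define
\[
m=\log\frac{N_t}{\E_t[\ell]},\qquad \xi=\psi(G)+\rho\cdot B-m,\qquad \E_t^\circ[F]=\frac{\E_t[\ell F]}{\E_t[\ell]}.
\]
Since $D=\ell e^{m+\xi}$, we have $\E_t^\circ[e^\xi]=1$ and $\Es_t[e^{-\xi}]=1$. The weight $\ell$ is $\F_t^\rho$-measurable, so $\E_t^\circ[G]=X_t$ and $\E_t^\circ|\rho\cdot B|\le\E_t^\circ|\rho|$. From $G^2\le1+\psi(G)^+$ we get
\[
X_t^2\le2+m^++\E_t^\circ|\rho|.
\]
Jensen's inequality gives $\E_t^\circ[\log\ell]\ge\log\E_t[\ell]$, that is,
\[
\E_t^\circ|\rho-Y_t|^2\le|Y_t|^2+2m-2\log N_t .
\]
So either $m>X_t^2$ or $\E_t^\circ|\rho|\le C\Sigma$. In both cases $X_t^2\le m^++C\Sigma$. If $m\le0$, this proves~\eqref{eq:lower}. If $m>0$, it gives
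\[
X_t^2-G^2\le C\Sigma+\xi^-+|\rho||B|+G,
\]
and~\eqref{eq:lower} follows from~\eqref{eq:moments} and $\Es_t[e^{-\xi}]=1$.

\emph{Step 3: large gaps.}
Work on $\{X_t\ge\beta\Sigma\}$, and let constants also depend on $\beta$. By~\eqref{eq:lower}, $\|(X_t-G)^+\|_4\le C$. Since $\Es_t[G]=X_t$, it follows that $\|G-X_t\|_1\le C$. With~\eqref{eq:moments},
\[
\|G-X_t\|_4^4\le\|G-X_t\|_1^{1/2}\|G-X_t\|_7^{7/2}\le C\Sigma^{7/2}.
\]
Also $\MM^\star(G<X_t/2\mid\F_t)\le C\Sigma^{-4}$ and $1/A\le\min(1,1/G)$, so $\|1/A\|_4\le C/\Sigma$. H\"older's inequality gives
\begin{gather*}
\Es_t[|\rho|^2/A]\le C\Sigma,\\
\Es_t[(G^2-X_t^2)^2/A]\le\|G-X_t\|_4^2\,\|G+X_t\|_8^2\,\|1/A\|_4\le C\Sigma^{11/4}.
\end{gather*}
By~\eqref{eq:pos1}, $|\pi_t|\le C$. By~\eqref{eq:pos2}, $|(1+2X_t^2)\pi_t+\Es_t[G\rho]|\le C\Sigma^{15/8}$. The same bound holds for $|\Es_t[(G-X_t)\rho]|$. Dividing by $X_t$, we find
\[
|2X_t\pi_t+\Es_t[\rho]|\le C\Sigma^{7/8}.
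\]
Finally, $\Es_t[G^2]\le X_t^2+C\Sigma^{7/4}$, so~\eqref{eq:rho} gives
\[
|\Es_t[\rho]-Y_t|^2\le2X_t^2+|Y_t|^2-2\log N_t+C\Sigma^{7/4}.
\]
The right side is at most $C\Sigma^2$. The triangle inequality completes the proof.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:golden}]
By Lemma~\ref{lem:trunc} and Fatou's lemma, we may assume that $\rho$ is bounded, provided that all constants depend only on $d,g,\delta$. It suffices to take $\delta=1+\lambda$ with $0<\lambda<1/\phi$. This condition is equivalent to $0<\lambda<1$ and $\lambda/(1-\lambda)-\lambda<1$. So for small $\eta>0$ the function
\[
\lambda_t=\frac{\lambda}{1-(1+\eta)\lambda(1-t)},\qquad0\le t\le1,
\]
is positive and satisfies
\begin{equation}\label{eq:choice}
(1+\eta)\lambda_0-\lambda<1 .
\end{equation}
It also satisfies $\lambda_1=\lambda$, $\dot\lambda_t=-(1+\eta)\lambda_t^2$, and $1-(1+\eta)t\lambda_t=\lambda_t/\lambda_0\ge\lambda/\lambda_0$.

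Let $R=\sup_t(-\log N_t)$, which is finite. For an integer $r\ge1$, put
\[
\tau_r=\inf\{t\le1:\log N_t<-r\},\qquad \Xi_t=r+X_t^2+\half|Y_t|^2 .
\]
Before $\tau_r$ we have $\Sigma_t^2\le2\Xi_t$. Let $\Sm\sim\MM$ be any measure under which $Y$ is an $(\F_t)$-Brownian motion. Under $\Sm$, the drift of $e^{\lambda_t\Xi_t}$ is
\[
e^{\lambda_t\Xi_t}\Bigl(-(1+\eta)\lambda_t^2\Xi_t+\lambda_t\bigl(|\pi_t|^2+\tfrac d2\bigr)+\half\lambda_t^2|2X_t\pi_t+Y_t|^2\Bigr).
\]
We bound it for $t<\tau_r$ in two cases, with $\eta'=\eta/(2+\eta)$.

If $X_t^2\ge\eta'\Xi_t$, Lemma~\ref{lem:sharp} applies with $\beta^2=\eta'/2$. The bracket is at most $-\eta\lambda^2\Xi_t+C\Xi_t^{15/16}$, so the drift is at most a constant.

If $X_t^2<\eta'\Xi_t$, then $\Xi_t\le(1+\eta/2)(r+\half|Y_t|^2)$. Since $|\pi_t|^2\le C\Xi_t$, the drift is at most $C\Xi_t^2e^{\lambda_t\Xi_t}$.

In both cases the drift is at most $C\exp((1+\eta)\lambda_t(r+\half|Y_t|^2))$. The $\Sm$-mean of this bound is at most $C(\lambda_0/\lambda)^{d/2}e^{(1+\eta)\lambda_0r}$. Stopping at $\tau_r$, localizing, and applying Fatou's lemma gives
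\begin{equation}\label{eq:layer}
\E_\Sm[e^{\lambda G^2};R\le r]\le Ce^{((1+\eta)\lambda_0-\lambda)r}.
\end{equation}

For $r=1$, take $\Sm=\MM^\star$ and recall that $c\le ge^{g^2}$. For $r\ge2$, take $d\Sm/d\MM=N_1/N_{\tau_{r-1}\wedge1}$. Because $\theta=0$, the martingale $N$ has zero covariation with $Y$, so $Y$ is a Brownian motion under this measure. On $\{R>r-1\}$, right-continuity gives $N_{\tau_{r-1}}\le e^{1-r}$. Hence~\eqref{eq:layer} gives
\[
c\,\E_{\MM^\star}[e^{\lambda G^2};\,r-1<R\le r]\le e^{1-r}\,\E_\Sm[e^{\lambda G^2};R\le r]\le Ce^{((1+\eta)\lambda_0-\lambda-1)r}.
\]
These bounds are summable by~\eqref{eq:choice}. Thus $\E_\PP[Ge^{\delta G^2}]=c\,\E_{\MM^\star}[e^{\lambda G^2}]\le C$, and $\E_\PP[e^{\delta G^2}]\le e^\delta+C$. The statement about $Z^\star$ follows from~\eqref{eq:measures}.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
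Both models satisfy Assumption~\ref{ass}. By Theorem~\ref{thm:golden} and Lemma~\ref{lem:pointwise}, $N$ has zero covariation with $Y$. By Brownian martingale representation, it is constant between announcements. We use the elementary bounds
\begin{equation}\label{eq:psi}
\psi^{-1}(s)\le e^s,\qquad\bigl|\psi^{-1}(s)-\sqrt{s^+}\bigr|\le1 .
\end{equation}

(i) Condition on $n$, and put $a_1=-n$ and $a_2=\phi^2n$. On $\{\rho=a_i\}$, we have $D=N_1=N_{1/2}=N^{(i)}$, where $N^{(i)}$ is a positive function of the return path on $[0,\half]$. The martingale property at time $\half$ gives $N^{(1)}+N^{(2)}=2N_0$. On $\{\rho=a_i\}$,
\begin{equation}\label{eq:two}
\psi(G)=m_i-a_i(Y_1-Y_{1/2}),\qquad m_i=\log N^{(i)}-a_iY_{1/2}+\half a_i^2 .
\end{equation}
The gap is continuous, so $X_{1/2}=\E_{1/2}[G]$ does not depend on the announcement. By~\eqref{eq:psi} and $|\sqrt{x^+}-\sqrt{y^+}|\le\sqrt{|x-y|}$,
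\begin{equation}\label{eq:match}
\Bigl|X_{1/2}-\sqrt{m_i^+}\Bigr|\le C\sqrt n,\qquad i=1,2.
\end{equation}

Next we bound $N_0$ from below. Since $N^{(1)}\le2N_0$,
\[
g=\E_\MM[G\mid n,\ \rho=a_1]\le\E_\MM\bigl[\psi^{-1}\bigl(\log(2N_0)+\half n^2+nY_1\bigr)\bigm| n\bigr].
\]
Suppose that $\log(2N_0)+\half n^2\le-2n^{3/2}$. By~\eqref{eq:psi}, the right side is then at most $e^{-n^{3/2}}+\E_\MM[1+\sqrt{nY_1};\,Y_1>\sqrt n]$. This tends to zero, which is impossible for large $n$. Hence
\begin{equation}\label{eq:N0}
\log N_0\ge-\half n^2-O(n^{3/2}).
\end{equation}

Consider the event on which $n$ is drawn, $\rho=a_2$, $|Y_{1/2}-\phi n/2|\le1$, and $|Y_1|\le1$. On it, the identity $\phi^2=\phi+1$ gives
\[
-a_iY_{1/2}+\half a_i^2=\half(1+\phi)n^2+O(n),\qquad i=1,2.
\]
At least one $N^{(i)}$ is at least $N_0$. For that index, $m_i\ge\half\phi n^2-O(n^{3/2})$ by~\eqref{eq:N0}. By~\eqref{eq:match}, the same lower bound holds for $m_2$. Now~\eqref{eq:two} and~\eqref{eq:psi} give
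\[
G^2\ge\half(\phi+\phi^3)n^2-O(n^{3/2}).
\]
Under $\PP$ and given $\rho=a_2$, the two half-period increments of $Y$ are independent normals with mean $\phi^2n/2$ and variance $\half$. So the event has probability at least
\[
\exp\Bigl(-\tfrac14\bigl[(\phi^2-\phi)^2+(\phi^2+\phi)^2\bigr]n^2-O(n)\Bigr)=\exp\Bigl(-\half\phi(\phi+\phi^3)n^2-O(n)\Bigr).
\]
Therefore
\[
\E_\PP[e^{\delta G^2}]\ge\exp\Bigl(\half(\delta-\phi)(\phi+\phi^3)n^2-O(n^{3/2})\Bigr)
\]
for all large $n$, which proves (i).

(ii) Here $D=N_0$, so $\psi(G)=\log N_0+\half\rho^2-\rho Y_1$. The argument for~\eqref{eq:N0} gives $\log N_0+\half\rho^2\ge-O(|\rho|^{3/2})$ as $|\rho|\to\infty$. Given $\rho$, the event $|Y_1+(p-1)\rho|\le1$ has $\PP$-probability $\exp(-\half p^2\rho^2+O(|\rho|))$. On it, $G^2\ge(p-1)\rho^2-O(|\rho|^{3/2})$. Hence
\[
\E_\PP[e^{pG^2}\mid\rho]\ge\exp\bigl(\half p(p-2)\rho^2-O(|\rho|^{3/2})\bigr).
\]
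This is not integrable against $\mathcal N(0,P_0)$ when $p(p-2)P_0>1$.
\end{proof}

\end{document}
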